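# The Hereditary Non-Union Patterns of Explanatory and Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call two infinite classes of recursive functions *antagonistic* if no learner learns infinitely many functions from each. We ask which countable graphs can be realised by infinite learnable classes, one for each vertex, so that adjacent classes are antagonistic and non-adjacent classes have a learnable union. For behaviourally correct learning, these are exactly the comparability graphs of orders in which any two successor sets are disjoint or nested. For explanatory learning, the exact answer is obtained by adding a monotonicity condition on predecessor sets. Every realisable graph can be realised above any given learnable class, which strengthens a theorem of Jain, Kötzing and Stephan. A graph with six vertices separates the two criteria. As a consequence, the explanatorily learnable classes and the behaviourally correctly learnable classes, ordered by inclusion, are not elementarily equivalent.

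## 1 Introduction

In the model of inductive inference due to Gold [8], a learner reads the values of a recursive function and keeps conjecturing programs for it. Under *explanatory learning* (**Ex**), the conjectures must converge to one correct program. Under *behaviourally correct learning* (**BC**) [3, 6], almost all of them must be correct. Neither criterion is closed under union: the non-union theorem of Bārzdiņš [3] and Blum and Blum [4] provides two **Ex**-learnable classes whose union is not even **BC**-learnable.

Jain, Kötzing and Stephan [9] investigated two ways of enlarging a learnable class. In the first, all of a prescribed learnable class has to be added. They showed that this leads to conflicts above every class [9, Theorem 26]: for each **Ex**-learnable $\mathcal S$ there are $\mathcal S_0,\mathcal S_1$ such that $\mathcal S\cup\mathcal S_0$ and $\mathcal S\cup\mathcal S_1$ are **Ex**-learnable, while $\mathcal S_0\cup\mathcal S_1$ is not **BC**-learnable. In the second, it suffices to add infinitely many functions of one's own choice. Case and Fulk [5] proved this to be always possible, and two effective procedures between them do it for all **Ex**-learners [9, Theorem 33].

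Between these two tasks lies that of adding infinitely many functions from a prescribed class. This can be impossible, and even hereditarily so: there are infinite learnable classes such that no learner learns infinitely many functions from both. We call such classes *antagonistic*. The present paper determines how far [9, Theorem 26] can be generalised when two classes are replaced by many and failure of union is replaced by antagonism.

A graph is a *pattern* if one can assign infinite learnable classes to its vertices so that adjacent classes are antagonistic and non-adjacent classes have a learnable union. Call a partial order *laminar* if any two of its successor sets are disjoint or nested. Call it *coherent* if, of any two elements with a common successor, one has all the successors of the other and only predecessors of the other. The results are the following.

1. A countable graph is a **BC**-pattern iff it is the comparability graph of a laminar order. It is an **Ex**-pattern iff it is the comparability graph of a coherent order (Theorem 14).
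2. Every pattern can be realised by classes which can each be added to a given learnable class (Theorem 16). The case of a single edge already strengthens [9, Theorem 26].
3. There is a **BC**-pattern with six vertices which is not an **Ex**-pattern (Proposition 17).
4. The partial orders $(\mathbf{Ex},\subseteq)$ and $(\mathbf{BC},\subseteq)$ differ on a first-order sentence (Theorem 18). In particular, no permutation of the recursive functions turns one criterion into the other.

For example, under either criterion the path with five vertices is a pattern and the path with six vertices is not. As in [9], classes are arbitrary sets of recursive functions. The realising classes are not claimed to be recursively enumerable.

The closest earlier work is that of Apsītis, Freivalds, Simanovskis and Smotrovs [2], who determined which requirements on the learnability of unions are satisfiable for **Ex** and its variants. In their setting an edge only demands that a union is not learnable. Then every finite graph can be realised, by using a separate copy of the non-union theorem for each edge. Antagonism excludes this construction, since all conflicts of a class must persist in each of its infinite subclasses. Apsītis [1] showed that, for a class outside **Ex**, the learners split into families each of which is needed by every team learning the class. Our auxiliary Proposition 8 is in the spirit of [1, 2].

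The two ways of combining learners in Section 2 are standard [6, 10, 11]. Lemma 6(d) is the classical argument that the reduction property arranges prime filters in a forest; see Shavrukov [12] for the case of r.e. sets. Laminar orders go back to the generalised interval orders of Faigle, Schrader and Turán [7].

## 2 Preliminaries

Let $\mathcal R$ be the set of total recursive functions and $\varphi$ an acceptable numbering. Fix an index $\bot$ of the empty function. We write $f[n]$ for $f(0)\ldots f(n-1)$ and $\preceq$ for the prefix relation. Let $M_0,M_1,\ldots$ list all partial recursive learners.

A learner $M$ which is defined on all prefixes of $f$ **Ex**-learns $f$ if the sequence $M(f[n])$ converges to an index of $f$. It **BC**-learns $f$ if almost all $M(f[n])$ are indices of $f$. Throughout, $I$ is **Ex** or **BC**, and $I(M)$ is the class of functions which $M$ $I$-learns. We also write $I$ for the collection of all subclasses of classes $I(M)$.

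Every learner can be replaced by a total one which outputs only indices and learns at least the same functions. Apart from the list $M_e$, our learners are of this kind. Adding finitely many recursive functions to an $I$-learnable class preserves learnability [5], [9, Proposition 15].

**Definition 1.** Two infinite classes are *$I$-antagonistic* iff no learner $I$-learns infinitely many functions from each. A countable simple graph with vertex set $V$ is an *$I$-pattern* iff there are infinite $I$-learnable classes $\mathcal S_v$, $v\in V$, such that for all distinct $u,v$:

(a) if $u,v$ are adjacent, then $\mathcal S_u$ and $\mathcal S_v$ are $I$-antagonistic;

(b) if $u,v$ are not adjacent, then $\mathcal S_u\cup\mathcal S_v$ is $I$-learnable.

For a strict partial order $<$, let $\mathrm{Up}(v)=\{w\mid v<w\}$ and $\mathrm{Down}(v)=\{w\mid w<v\}$. The *comparability graph* joins $u$ and $v$ iff $u<v$ or $v<u$.

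**Definition 2.** (a) An order is *laminar* iff, whenever $\mathrm{Up}(u)\cap\mathrm{Up}(v)\neq\emptyset$, one of these two sets contains the other.

(b) An order is *coherent* iff, whenever $\mathrm{Up}(u)\cap\mathrm{Up}(v)\neq\emptyset$, we have
$$\mathrm{Up}(u)\supseteq\mathrm{Up}(v)\quad\text{and}\quad\mathrm{Down}(u)\subseteq\mathrm{Down}(v),$$
or the same with $u$ and $v$ exchanged.

Coherent orders are laminar. Both properties are preserved by passing to a suborder and by adding a least element.

A *$\Sigma_2$ class* is a class $\{f\in\mathcal R\mid\exists k\,\forall m\,Q(k,f[m])\}$ with $Q$ recursive. Each such class has a *counter*: a recursive function $c$ on finite sequences, non-decreasing under extension, which is bounded on the prefixes of $f\in\mathcal R$ exactly when $f$ is in the class. Indeed, let $c(\sigma)$ be the least $k\le|\sigma|$ such that $Q(k,\eta)$ holds for all $\eta\preceq\sigma$, and let $c(\sigma)=|\sigma|+1$ if there is none.

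**Definition 3.** A learner $M$ is **Ex**-*stable* on $f$ iff it converges on $f$. It is **BC**-*stable* on $f$ iff $\varphi_{M(f[n])}$ is a subfunction of $f$ for almost all $n$. When $I$ is fixed, $\mathrm{St}(M)$ denotes the class of all $f\in\mathcal R$ on which $M$ is $I$-stable.

For both criteria, $\mathrm{St}(M)$ is a $\Sigma_2$ class containing $I(M)$. We fix a counter $c_M$ for it.

Given learners $N,N'$ with attached counters $c,c'$, their *race* outputs $N(\sigma)$ if $c(\sigma)\le c'(\sigma)$, and $N'(\sigma)$ otherwise. If at least one of the counters is bounded on $f$, then the race eventually follows a fixed one of the two learners, and the counter of that learner is bounded on $f$.

**Lemma 4.** Let $N_1,\ldots,N_k$ be learners.

(a) Some learner is stable on $\bigcup_i\mathrm{St}(N_i)$ and learns $\bigcap_i I(N_i)$.

(b) Some learner learns $\bigcap_i\mathrm{St}(N_i)\cap\bigcup_i I(N_i)$.

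**Proof.** For (a), race two learners with their own counters, and iterate.

For (b), let $D(\sigma)$ be the set of those $N_i(\sigma)$ which are not seen within $|\sigma|$ steps to contradict $\sigma$. Conjecture a canonical program which runs the members of $D(\sigma)$ in parallel and outputs the first value found. Let $f$ be in the given class. For almost all $n$, the set $D(f[n])$ contains an index of $f$ and only indices of subfunctions of $f$. If $I=\mathbf{Ex}$, this set is also eventually constant. □

## 3 Initial Results on Antagonism

In this section we show that antagonism always has a direction, and that the directions form an order of a special kind. Fix $I$. Ultrafilters allow us to treat an infinite class as if each learner behaved uniformly on it.

**Definition 5.** A *point* is a non-principal ultrafilter on $\mathcal R$. A learner $M$ *learns* the point $p$ iff $I(M)\in p$, and is *stable on* $p$ iff $\mathrm{St}(M)\in p$. A point is *learnable* iff some learner learns it. For learnable points $p,q$, define:

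- $p<q$ iff no learner both learns $q$ and is stable on $p$;
- $p\sqsubseteq q$ iff every $\Sigma_2$ class in $p$ belongs to $q$.

**Lemma 6.** The following hold for all learnable points.

(a) The points $p$ and $q$ have a common learner iff neither $p<q$ nor $q<p$.

(b) If $p<q$, then $p\sqsubseteq q$.

(c) If $p\sqsubseteq p'<q$, then $p<q$.

(d) If $p\sqsubseteq r$ and $q\sqsubseteq r$, then $p\sqsubseteq q$ or $q\sqsubseteq p$.

(e) If $I=\mathbf{Ex}$ and $p<q\sqsubseteq q'$, then $p<q'$.

**Proof.** (a) A common learner refutes both relations. Conversely, if both fail, there are a learner for $p$ and a learner for $q$ which are each stable on both points. Apply Lemma 4(b).

(b) Suppose a $\Sigma_2$ class $\mathcal C$ with counter $c$ belongs to $p$ and not to $q$. Let $N$ learn $q$. Race $N$, with counter $c_N$, against the constant learner $\bot$, with counter $c$. The race learns $I(N)\setminus\mathcal C$, which belongs to $q$. It is stable on $\mathcal C$, because there it eventually either outputs $\bot$ or follows $N$ on a function on which $N$ is stable. Hence $p<q$ fails.

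(c) A learner stable on $p$ is stable on $p'$, so it does not learn $q$.

(d) Otherwise there are $\Sigma_2$ classes $\mathcal C\in p\setminus q$ and $\mathcal D\in q\setminus p$, with counters $c$ and $d$. The classes
$$\{f\in\mathcal R\mid\forall^\infty n\,[c(f[n])\le d(f[n])]\}\quad\text{and}\quad\{f\in\mathcal R\mid\forall^\infty n\,[c(f[n])>d(f[n])]\}$$
are disjoint $\Sigma_2$ classes. They contain $\mathcal C\setminus\mathcal D\in p$ and $\mathcal D\setminus\mathcal C\in q$, respectively. So both belong to $r$, which is impossible.

(e) Let $N$ be stable on $p$. Then $N$ does not learn $q$, and by (b) it is stable on $q$. Thus $\mathcal W=\mathrm{St}(N)\setminus\mathbf{Ex}(N)$ belongs to $q$. Now $f\in\mathcal W$ iff there are $n,x$ such that $N(f[m])=N(f[n])$ for all $m\ge n$ and $\varphi_{N(f[n])}(x)$ does not halt with value $f(x)$. So $\mathcal W$ is a $\Sigma_2$ class. Hence $\mathcal W\in q'$, and $N$ does not learn $q'$. □

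Part (e) is where the criteria differ. For **BC**, being stable and yet unsuccessful need not be a $\Sigma_2$ condition.

**Theorem 7.** The relation $<$ is a laminar order on the learnable points, and it is coherent if $I=\mathbf{Ex}$. Hence every **BC**-pattern is the comparability graph of a laminar order, and every **Ex**-pattern is the comparability graph of a coherent order.

**Proof.** The relation is irreflexive, since a learner for $p$ is stable on $p$. It is transitive by Lemma 6(b) and (c). If $p,q<r$, then by (b) and (d) we may assume $p\sqsubseteq q$. Part (c) gives $\mathrm{Up}(p)\supseteq\mathrm{Up}(q)$. For **Ex**, part (e) gives $\mathrm{Down}(p)\subseteq\mathrm{Down}(q)$.

Given classes $\mathcal S_v$ realising a pattern, choose points $p_v$ containing $\mathcal S_v$. These points are learnable. Two of them have a common learner iff their vertices are not adjacent, because all members of a point are infinite. Put $u<v$ iff $p_u<p_v$, and apply Lemma 6(a). □

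The next result shows that antagonism underlies every failure of union.

**Proposition 8.** (a) A class $\mathcal U$ is $I$-learnable iff any two points containing $\mathcal U$, equal or not, have a common learner.

(b) If $\mathcal S,\mathcal S'$ are $I$-learnable and $\mathcal S\cup\mathcal S'$ is not, then $\mathcal S$ and $\mathcal S'$ have infinite subclasses which are $I$-antagonistic.

**Proof.** (a) Only sufficiency for infinite $\mathcal U$ needs proof. The points containing $\mathcal U$ form a compact space $X$, in which the points containing any given class form a clopen set.

Fix $q\in X$. Each point of $X$ has a learner which also learns $q$. By compactness and Lemma 4(a), some learner $N^q$ learns $q$ and is stable on all points of $X$. By compactness again, there are finitely many $N^q$ which between them learn all points of $X$. Lemma 4(b) now gives a single learner $N$ for all these points. Then $\mathcal U\setminus I(N)$ is finite, so $\mathcal U$ is learnable.

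(b) By (a), two points $p,p'$ containing $\mathcal S\cup\mathcal S'$ have no common learner. They cannot both contain $\mathcal S$, nor both contain $\mathcal S'$. So we may assume $\mathcal S\in p$ and $\mathcal S'\in p'$.

List the learners which do not learn $p$. Choose distinct $f_0,f_1,\ldots\in\mathcal S$ such that none of the first $n$ of these learners learns $f_n$. Then every learner which learns infinitely many $f_n$ learns $p$. Do the same for $\mathcal S'$ and $p'$. The two resulting classes are antagonistic. □

Thus, although every learnable class has an infinite learnable extension, the new functions cannot always be taken from a prescribed infinite learnable class disjoint from it.

## 4 Realising Laminar and Coherent Orders

We now prove the converse of Theorem 7. The order is first arranged as a tree. We then define a procedure which produces one recursive function from a finite parameter. Varying the parameter will give functions for all vertices.

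**Lemma 9.** From a finite laminar order $(P,<)$ with least element $o$, one can compute a tree order $\sqsubseteq$ on $P$ with root $o$ such that:

- (T1) $u<v$ implies $u\sqsubset v$;
- (T2) $u\sqsubseteq u'<v$ implies $u<v$;
- (T3) if $P$ is coherent, then $u<v\sqsubseteq v'$ implies $u<v'$.

**Proof.** List $P$ by decreasing $|\mathrm{Up}(v)|$. Break ties by increasing $|\mathrm{Down}(v)|$, and remaining ties in a fixed way. Put $u\sqsubset v$ iff either $u<v$, or $u$ precedes $v$ in the list and the two have a common successor. In both cases $u$ precedes $v$ and $\mathrm{Up}(u)\supseteq\mathrm{Up}(v)$. This gives (T1) and (T2).

Suppose $u\sqsubset v\sqsubset w$. If $v<w$, then $u<w$. Otherwise a common successor of $v$ and $w$ is also a successor of $u$. In both cases $u\sqsubset w$, so $\sqsubset$ is transitive.

If $u,v\sqsubset w$, then $u$ and $v$ have a common successor: $w$ itself if $w$ is $<$-maximal, and any successor of $w$ otherwise. So $u$ and $v$ are $\sqsubseteq$-comparable. Thus $\sqsubseteq$ is a tree order, and its root is $o$.

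For (T3), let $v\sqsubset v'$. We show $\mathrm{Down}(v)\subseteq\mathrm{Down}(v')$, which is clear if $v<v'$. Otherwise coherence gives either this inclusion, or $\mathrm{Up}(v')\supseteq\mathrm{Up}(v)$ and $\mathrm{Down}(v')\subseteq\mathrm{Down}(v)$. In the latter case the successor sets are equal, and the rule for ties forces the predecessor sets to be equal too. □

A *parameter* is a number $a$ which codes:

- a finite laminar order $P$ on a subset of $\mathbb N$, with least element $o$;
- a number $n$;
- for each $t\in P$, a family $F_t$ of subsets of $\{0,\ldots,n-1\}\times P$.

The pairs in $\{0,\ldots,n-1\}\times P$ are called *events*. The event $(e,v)$ will signal that $M_e$ has predicted a value written on behalf of $v$. The words "node" and "child" refer to the tree of Lemma 9.

The *run* of $a$ maintains a finite sequence $\tau$, initially the one-element sequence $a$, and a stack of *active calls*. Each call has a node. The outermost call has node $o$, and initially it is the only one. The node of any other active call is a child of the node of the call directly outside it. Ending a call also ends all calls inside it.

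Each call has a set of *checkpoints*, an *agenda* and a set of *answered events*. All three are empty when the call is started. Stage $s$ of the run consists of three steps.

> **Step 1.** Look for pairs $(e,\rho)$, not treated before, such that $e<n$, the sequence $\rho$ is a checkpoint of an active call, and $\varphi_{M_e(\rho)}(|\rho|)$ halts with value $0$ within $s$ steps, the computation of $M_e(\rho)$ included. If there is none, go to Step 2.
>
> Otherwise treat the first such pair, in a fixed ordering which puts shorter $\rho$ first. *Announce* the event $(e,v)$, where $v$ is the node of the call owning $\rho$.
>
> If some active call has a node $u<v$ and does not have $(e,v)$ in its answered set, then the outermost such call *answers at $\rho$*. It adds $(e,v)$ to its answered set, sets $\tau=\rho1$, ends the call directly inside it, and puts the node of that call back on its own agenda.
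>
> **Step 2.** An active call with node $t\neq o$ is *done* if, for some $X\in F_t$, every event in $X$ has been announced since the call was started. End the outermost call which is done, if there is one.
>
> **Step 3.** Consider the innermost active call. If its agenda is not empty, it removes the least node from the agenda and starts a call with that node.
>
> Otherwise it *begins a round*. It records $\tau$ as a checkpoint, replaces $\tau$ by $\tau0$, puts all children of its node on its agenda, and empties its answered set.

By (T1), a call which answers at $\rho$ lies strictly outside the owner of $\rho$. We use two further observations.

**(O1)** *Every checkpoint $\eta$ of an active call satisfies $\eta0\preceq\tau$.*

This follows by induction. The calls surviving an answer at $\rho$ recorded their checkpoints $\eta$ before the owner of $\rho$ was started, and they were active when $\rho$ was recorded. So $\eta0\preceq\rho$.

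Consequently each change increases $\tau$ in the lexicographic order in which prefixes come first. In particular, no sequence is recorded twice, and after an answer at $\eta$ the sequence $\tau$ never again extends $\eta0$.

**(O2)** *Suppose a call $D$ has recorded $\rho$, and later $\tau$ ceases to extend $\rho$ because of an answer at $\eta$. Then $\eta$ is owned by $D$ or by a call which was outside $D$ on the stack.*

Just before the answer, both $\rho$ and $\eta0$ are prefixes of $\tau$. As $\rho\not\preceq\eta1$, we have $\eta0\preceq\rho$. So $\eta$ was recorded before $\rho$. The owner of $\eta$ is still active at the answer. It was therefore active when $\rho$ was recorded, and at that moment $D$ was innermost.

Call a call *permanent* if it is never ended. Let $C$ be the innermost permanent call. Its node is the *outcome* of $a$. Once $C$ has been started, no call outside $C$ answers, since this would end $C$.

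**Lemma 10.** The call $C$ begins infinitely many rounds. If $\tau=\sigma$ at a moment when $C$ is innermost, then $\tau$ extends $\sigma$ from then on.

**Proof.** Every call started by $C$ is eventually ended, and $C$ then acts in Step 3 of the same stage. In each round, $C$ answers each event at most once, so only finitely many nodes are put back on its agenda. Hence every round is followed by another.

After the given moment, every answer is at a checkpoint of a call strictly inside $C$, recorded after that moment. By induction, these checkpoints and all later values of $\tau$ extend $\sigma$. □

The checkpoints of $C$ thus form an infinite r.e. chain. Their union is a function $f_a\in\mathcal R$ with $f_a(0)=a$. A sequence is a prefix of $f_a$ iff it is a prefix of $\tau$ from some moment on. Let $\mathrm{Inf}(a)$ be the set of events announced infinitely often.

**Lemma 11.** Let $a$ have outcome $u$, and let $e<n$.

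(a) If $u\ne o$, then $\mathrm{Inf}(a)\notin F_u$.

(b) For each child $t$ of $u$, some member of $F_t$ is a subset of $\mathrm{Inf}(a)$.

(c) If $M_e$ **BC**-learns $f_a$, then $(e,u)\in\mathrm{Inf}(a)$.

(d) If $u<v$ and $(e,v)\in\mathrm{Inf}(a)$, then $M_e$ does not **BC**-learn $f_a$.

**Proof.** (a) Otherwise $C$ would eventually be done, and Step 2 would end it.

(b) In each round of $C$, the last call with node $t$ ends by being done. Had it been ended by an answer of $C$, the node $t$ would have returned to the agenda. In all sufficiently late rounds, only events from $\mathrm{Inf}(a)$ are announced.

(c) By (O1), every checkpoint $\rho$ of $C$ satisfies $\rho0\preceq f_a$. So almost all of them satisfy $\varphi_{M_e(\rho)}(|\rho|)=0$. Each such pair $(e,\rho)$ is eventually treated. Indeed, checkpoints are binary after their first entry, so only finitely many pairs take precedence over it.

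(d) The event $(e,v)$ is announced in infinitely many rounds of $C$. At its first announcement in a round, $C$ is eligible to answer. No call outside $C$ answers, so $C$ does, say at $\rho$. Then $C$ is innermost and $\tau=\rho1$, so $\rho1\preceq f_a$ by Lemma 10. But $\varphi_{M_e(\rho)}(|\rho|)=0$. Each pair is treated only once, so $M_e$ is wrong on infinitely many prefixes of $f_a$. □

The families $F_t$ are now chosen by learning from unsuccessful runs.

**Lemma 12.** For every finite laminar order $P$ with a least element and every $n$, there are parameters $a(v)$, $v\in P$, all coding $P$ and $n$, such that:

- $a(v)$ has outcome $v$;
- if $u<v$ and $e<n$, then $M_e$ does not **BC**-learn both $f_{a(u)}$ and $f_{a(v)}$.

**Proof.** Let $a_0$ have $F_t=\emptyset$ for all $t$. If $a_j$ has outcome $t\ne o$, obtain $a_{j+1}$ by adding $\mathrm{Inf}(a_j)$ to $F_t$. By Lemma 11(a), this set is new. There are only finitely many sets of events, so the process reaches a parameter with outcome $o$. Call it $a(o)$.

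Suppose $a(u)=a_j$ has been chosen and $t$ is a child of $u$. Every member of the family $F_t$ of $a_j$ equals $\mathrm{Inf}(a_i)$ for some $a_i$ with outcome $t$. By Lemma 11(b), we can therefore choose $a(t)$ among the $a_i$, with outcome $t$ and $\mathrm{Inf}(a(t))\subseteq\mathrm{Inf}(a(u))$. Continue through the tree.

If $u<v$, then (T1) gives $\mathrm{Inf}(a(v))\subseteq\mathrm{Inf}(a(u))$. If $M_e$ **BC**-learns $f_{a(v)}$, then $(e,v)$ belongs to both sets by Lemma 11(c). By Lemma 11(d), $M_e$ fails on $f_{a(u)}$. □

It remains to learn the required unions. A learner can read $a$ from its first datum and simulate the run. The following learners work for all parameters at once.

**Lemma 13.** Let $y\in\mathbb N$.

(a) The class of all $f_a$ such that $a$ has outcome $y$ is **Ex**-learnable.

There are also learners $N_y$ and $N'_y$ which constantly output $\bot$ on $f_a$ if $y$ is not in the order of $a$. If $y$ is in this order and the outcome $u$ of $a$ satisfies $u\not<y$, then:

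(b) $N_y$ is **BC**-stable on $f_a$, and it **BC**-learns $f_a$ if $u=y$;

(c) if the order is coherent, then $N'_y$ is **Ex**-stable on $f_a$, and it **Ex**-learns $f_a$ if $u=y$.

**Proof.** For an r.e. set of sequences, *the program for the set* is the canonical program which, on input $x$, searches for a member $\rho$ with $|\rho|>x$ and outputs $\rho(x)$. The learners output $\bot$ whenever the instructions below do not apply.

(a) On input $\sigma$, take the latest call with node $y$ started within $|\sigma|$ stages. Conjecture the program for its checkpoints. This call is eventually $C$.

(b) Let $N_y(\sigma)$ be the program for the following set. It consists of all checkpoints $\rho\succeq\sigma$ of those calls with node $y$ whose first checkpoint is a prefix of $\sigma$.

We claim that, if $D$ is a call with node $y$ started no earlier than $C$ and its first checkpoint $\rho_0$ is a prefix of $f_a$, then so are all its checkpoints.

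Suppose a checkpoint $\rho$ of $D$ is not. Then $\tau$ ceases to extend $\rho$ through an answer at some $\eta$. Let $u'$ be the node of the answering call and $v$ the node of the owner of $\eta$. Then $u\sqsubseteq u'<v$, so $u<v$ by (T2). Hence $v\ne y$. By (O2), the owner of $\eta$ lies strictly outside $D$. It recorded $\eta$ before $D$ was started, so $\eta0\preceq\rho_0$ by (O1). After the answer, $\tau$ never again extends $\eta0$. This contradicts $\rho_0\preceq f_a$ and proves the claim.

The calls started before $C$ record only finitely many checkpoints in total. So for every sufficiently long $\sigma\preceq f_a$, the set used by $N_y(\sigma)$ contains only prefixes of $f_a$. This proves stability. If $u=y$, the set also contains almost all checkpoints of $C$, and the conjecture is correct.

(c) Let $b$ be the $\sqsubseteq$-least node with $b\sqsubseteq y$ and $b\not<y$. On input $\sigma$, take the latest call $D$ with node $b$ started within $|\sigma|$ stages. Let $N'_y(\sigma)$ be the program for all checkpoints recorded by calls with node $y$ while $D$ is active. This conjecture depends only on $a$, $y$ and the stage at which $D$ was started.

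We cannot have $u\sqsubset b$, since the minimality of $b$ would then give $u<y$. After $C$ has been started, only calls with nodes $\sqsupset u$ are started. Thus only finitely many calls have node $b$, and $N'_y$ converges.

Now let $u=y$. The last call $D$ with node $b$ is permanent, and it equals or encloses $C$. So the final set contains all checkpoints of $C$.

Suppose it also contains some $\rho\not\preceq f_a$. Then $\tau$ ceases to extend $\rho$ through an answer, given by a call with some node $u'$. By (O2), $u'<v$ for some $v\sqsubseteq y$. By (T3), $u'<y$. So $u'\sqsubset y$ by (T1), and $u'$ is $\sqsubseteq$-comparable with $b$. The relation $b\sqsubseteq u'$ would give $b<y$ by (T2). Hence $u'\sqsubset b$, and the answer ends $D$. This is a contradiction, so the final conjecture computes $f_a$. □

**Theorem 14.** A countable graph is a **BC**-pattern iff it is the comparability graph of a laminar order. It is an **Ex**-pattern iff it is the comparability graph of a coherent order.

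More precisely, for every countable laminar order $(V,<)$ there are pairwise disjoint infinite **Ex**-learnable classes $\mathcal S_v$, $v\in V$, such that:

(a) if $u<v$, then $\mathcal S_u$ and $\mathcal S_v$ are **BC**-antagonistic;

(b) for each finite antichain $X$, the class $\bigcup_{v\in X}\mathcal S_v$ is **BC**-learnable, and it is **Ex**-learnable if the order is coherent.

**Proof.** Necessity is Theorem 7. Since **BC**-antagonism implies **Ex**-antagonism, it suffices to construct the classes.

Assume $V\subseteq\mathbb N\setminus\{0\}$. Let $P_n$ be the order on $V\cap\{1,\ldots,n\}$ with $0$ added as a least element. Apply Lemma 12 to $P_n$ and $n$, and write $f^n_v$ for the function obtained for $v$. The order on $V$ need not be recursive, because each parameter carries its own finite part of it.

There are only countably many pairs $(e,v)$. By a diagonal choice of subsequences, there is an infinite $A\subseteq\mathbb N$ such that, for each pair, the truth value of "$M_e$ **BC**-learns $f^n_v$" is eventually constant for $n\in A$. Put
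$$\mathcal S_v=\{f^n_v\mid n\in A,\ n\ge v\}.$$
The value $f^n_v(0)$ determines both $n$ and the outcome $v$. So the classes are infinite and pairwise disjoint. They are **Ex**-learnable by Lemma 13(a).

Let $u<v$. If $M_e$ **BC**-learnt infinitely many members of each of $\mathcal S_u$ and $\mathcal S_v$, it would learn both $f^n_u$ and $f^n_v$ for almost all $n\in A$. This contradicts Lemma 12 and proves (a).

Let $X$ be a finite antichain. By Lemma 13(b), each $N_y$ with $y\in X$ learns $\mathcal S_y$ and is stable on all of $\bigcup_{v\in X}\mathcal S_v$. Lemma 4(b) gives a **BC**-learner for this union. If the order is coherent, use the learners $N'_y$ to obtain an **Ex**-learner. □

**Corollary 15.** For either criterion, the path with $m$ vertices is a pattern iff $m\le5$.

**Proof.** In an order whose comparability graph is a path, minimal and maximal elements alternate along the path. If $m\ge6$, two interior vertices at distance two are minimal. Their successor sets overlap without being nested.

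If $m\le 5$, make the odd-numbered vertices minimal. Their successor sets are disjoint or nested and their predecessor sets are empty, so the order is coherent. □

## 5 Patterns above a Learnable Class

Every possible pattern occurs among the extensions of every learnable class. We transfer it into a tree which avoids the class, following the method of [9, Section 5].

**Theorem 16.** Let $\mathcal S$ be $I$-learnable and let $G$ be an $I$-pattern. There are infinite classes $\mathcal T_v$, one for each vertex, disjoint from each other and from $\mathcal S$, such that:

(a) for adjacent $u,v$, the classes $\mathcal T_u$ and $\mathcal T_v$ are **BC**-antagonistic;

(b) for each finite independent set $X$, the class $\mathcal S\cup\bigcup_{v\in X}\mathcal T_v$ is $I$-learnable.

**Proof.** We define a recursive map $r$ from binary sequences to finite sequences, such that $r(\alpha0)$ and $r(\alpha1)$ are incomparable extensions of $r(\alpha)$. Let $T$ be the set of all prefixes of values of $r$. Since $|r(\alpha)|\ge|\alpha|$, the tree $T$ is decidable. We arrange that no member of $\mathcal S$ is a branch of $T$.

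If some $\sigma$ has no extension in $\mathcal S$, put $r(\alpha)=\sigma\alpha$. Otherwise let $M$ be a **BC**-learner for $\mathcal S$, and let $r$ map the empty sequence to itself. Given $r(\alpha)$, search for $\eta\succeq r(\alpha)$ such that $\varphi_{M(\eta)}(|\eta|)$ halts, say with value $z$. A long prefix of a member of $\mathcal S$ extending $r(\alpha)$ shows that the search succeeds. Put $r(\alpha i)=\eta\cdot(z+1+i)$ for $i=0,1$. Then $M$ is wrong infinitely often on each branch of $T$.

Let $\Theta(f)$ be the union of all $r(\alpha)$ with $\alpha\preceq0^{f(0)}10^{f(1)}1\ldots$. The functions $f$ and $\Theta(f)$ are uniformly computable from each other, so both data and programs can be translated in both directions. Hence, for either criterion, a class is learnable iff its image under $\Theta$ is.

Take the classes $\mathcal S_v$ of Theorem 14 and put $\mathcal T_v=\Theta(\mathcal S_v)$. Disjointness and (a) follow. For (b), use a learner for $\bigcup_{v\in X}\mathcal T_v$ as long as the data lie in $T$, and a learner for $\mathcal S$ afterwards. □

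## 6 Ex- versus BC-Learnable Classes

Let $H$ be the graph on $v_1,\ldots,v_6$ in which all pairs are adjacent except
$$v_1v_2,\quad v_2v_3,\quad v_3v_4,\quad v_4v_5,\quad v_3v_6.$$

**Proposition 17.** The graph $H$ is a **BC**-pattern and not an **Ex**-pattern.

**Proof.** The graph $H$ is the comparability graph of the order given by
$$\mathrm{Up}(v_1)=\{v_3,v_4,v_5,v_6\},\quad\mathrm{Up}(v_2)=\{v_4,v_5,v_6\},\quad\mathrm{Up}(v_6)=\{v_4,v_5\},\quad\mathrm{Up}(v_3)=\{v_5\},$$
with $v_4$ and $v_5$ maximal. The successor sets are nested, so the order is laminar. It is not coherent: $v_3$ and $v_6$ have the common successor $v_5$, but $v_6$ has both a successor, $v_4$, and a predecessor, $v_2$, which $v_3$ lacks.

We show that every order with comparability graph $H$ is isomorphic to this one. If an element is comparable with two mutually incomparable elements, then it lies below both or above both. Suppose $v_1<v_3$. Then:

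- the non-edges $v_3v_4$, $v_4v_5$ and $v_3v_6$ force $v_1<v_4,v_5,v_6$;
- the non-edge $v_1v_2$ then forces $v_2<v_4,v_5,v_6$;
- the non-edges $v_2v_3$, $v_3v_6$ and $v_4v_5$ force, in turn, $v_3<v_5$, $v_6<v_5$ and $v_6<v_4$.

This is the displayed order. The assumption $v_3<v_1$ gives its reverse, which is isomorphic to it by exchanging $v_1$ with $v_5$ and $v_2$ with $v_4$. Now apply Theorem 14. □

Antagonism refers to infinite classes, but the difference between the criteria can be expressed with inclusion alone.

**Theorem 18.** The partial orders $(\mathbf{Ex},\subseteq)$ and $(\mathbf{BC},\subseteq)$ are not elementarily equivalent.

**Proof.** Call two elements *compatible* if they have a common upper bound. This means that their union is learnable. Given classes $\mathcal S_v$, $v\in H$, call a class *large* if it is incompatible with at least one of them. Let $\Phi$ be the first-order sentence stating that there are six classes $\mathcal S_v$ such that, for distinct $u,v$:

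(i) $\mathcal S_u$ and $\mathcal S_v$ are compatible iff $u,v$ are not adjacent;

(ii) if $u,v$ are adjacent, then every large subclass of $\mathcal S_u$ is incompatible with every large subclass of $\mathcal S_v$.

Large classes are infinite. Thus any realisation of $H$ as a **BC**-pattern shows that $\Phi$ holds in $(\mathbf{BC},\subseteq)$.

Suppose $\Phi$ holds in $(\mathbf{Ex},\subseteq)$, and fix $v$. We claim that the subclasses of $\mathcal S_v$ which are not large form a proper ideal containing the finite subclasses. Closure under subsets is clear. The class $\mathcal S_v$ is large, since $H$ has no isolated vertex. If $\mathcal A,\mathcal A'\subseteq\mathcal S_v$ are both compatible with $\mathcal S_w$, then the three classes $\mathcal A,\mathcal A',\mathcal S_w$ have pairwise learnable unions. By Proposition 8(a), their whole union is learnable. This proves the claim.

Choose a point $p_v$ which contains $\mathcal S_v$ and no member of this ideal. Non-adjacent vertices receive points with a common learner, by (i). If $u,v$ are adjacent and $M$ learnt both $p_u$ and $p_v$, then $\mathcal S_u\cap\mathbf{Ex}(M)$ and $\mathcal S_v\cap\mathbf{Ex}(M)$ would be large and compatible, contrary to (ii).

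By Lemma 6(a) and Theorem 7, $H$ is therefore the comparability graph of a coherent order. This contradicts the proof of Proposition 17. □

## 7 Conclusion

Whenever the union of two learnable classes is not learnable, the two classes contain antagonistic infinite subclasses. We determined exactly which countable systems of such conflicts can coexist with learnability of all the other pairwise unions. The answer is given by laminar orders for **BC** and by coherent orders for **Ex**, and each possible system occurs above every learnable class. This marks the limit of this strengthening of the generalised non-union theorem of [9]. It also shows that the two criteria differ in their inclusion structure.

The realising classes were selected non-effectively. We do not know whether, for finite patterns, they can always be chosen of the form $I(M)$. We also leave open whether the first-order theories of $(\mathbf{Ex},\subseteq)$ and $(\mathbf{BC},\subseteq)$ are decidable.
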